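\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\numberwithin{equation}{section}

\title[A Direct Approach to Risk Sensitive Games]
{A Direct Fixed Point Approach to Nonzero-Sum Risk Sensitive Games for Continuous Time Markov Chains with Bounded Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent We consider nonzero-sum risk sensitive games for continuous time Markov chains on a countable state space, with compact action spaces and bounded continuous transition rates and costs. For the ergodic cost we assume irreducibility under stationary strategies, a Lyapunov condition and a small cost condition. Under these assumptions we give a short proof of the main theorem of Ghosh, Kumar and Pal: the coupled HJB equations have a solution, and it yields a stationary Nash equilibrium. The strategies and the eigenfunctions come together from one application of Fan's fixed point theorem to an explicit map, without any approximating problem. The same method gives their result on Markov equilibria for the discounted cost when the rates and costs are additive in the two actions.
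\end{abstract}

\maketitle

\section{Introduction}

We consider games in which two players jointly control a continuous time Markov chain on a countable state space, and each player judges the accumulated cost by its exponential moment. For Markov chains with one controller, such risk sensitive criteria go back to Howard and Matheson \cite{HM}; for continuous time see Ghosh and Saha \cite{GS} and Biswas and Pradhan \cite{BP}. Nonzero-sum games in discrete time are treated by Basu and Ghosh \cite{BG}, Wei and Chen \cite{WC} and Bose et al.\ \cite{BPPS}. The continuous time game was studied by Ghosh, Kumar and Pal \cite{GKP}, whose main result \cite[Theorem 4.5]{GKP} concerns the ergodic cost. It assumes compact action spaces, bounded continuous rates and costs, irreducibility, a Lyapunov condition and a small cost condition. It asserts that the coupled Hamilton-Jacobi-Bellman (HJB) equations have a solution which gives a Nash equilibrium in stationary strategies. Our purpose is to give a short proof of this theorem under the same assumptions.

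The argument in \cite{GKP} solves discounted equations with truncated costs, lets the discount vanish, and then removes the truncation. The closest later work is that of Ghosh, Golui, Pal and Pradhan \cite{GGPP}. Following \cite{BP}, they solve eigenvalue problems on finite sets by a nonlinear Krein-Rutman theorem and pass to the limit. They then derive a stochastic representation of the eigenfunction, deduce its uniqueness and its continuity in the opponent's strategy, and apply Fan's theorem. They allow unbounded rates and costs, which we do not treat. On the other hand they use hypotheses absent from \cite{GKP}, such as a state from which every other state can be reached in one jump.

Both arguments begin by solving the optimal response problem of each player. We bypass that problem by making the two eigenfunctions unknowns of the fixed point, along with the strategies. The map is then given by a formula, and its continuity is elementary. We normalize the eigenfunctions on the finite set appearing in the Lyapunov condition. A source term on that set, which vanishes at every fixed point, keeps the map inside a compact set. The Nash property then follows from two applications of the It\^o-Dynkin formula.

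Several ingredients are borrowed. Treating values and strategies as joint unknowns is a familiar device for discounted stochastic games, whose equilibrium theory goes back to Fink \cite{Fink} and Takahashi \cite{Tak}. Normalizing a positive operator to find an eigenvector is the classical fixed point proof of the Perron-Frobenius theorem (see Debreu and Herstein \cite{DH}). Taking the square root of a Lyapunov function is standard (see Meyn and Tweedie \cite[Chapter 15]{MT}). In \cite{BP} a Lyapunov function serves as a barrier for eigenfunctions, and stability is used to exclude negative eigenvalues. Our lower bound for the cost of a deviation follows \cite{GKP}.

Section 2 describes the model and the two standard results on which the main proof rests. Section 3 proves the main theorem, in two parts (Theorems \ref{hjb} and \ref{nash}). Section 4, which is not needed for the main theorem, applies the same method to the discounted cost under the additivity assumption of \cite{GKP}. Section 5 contains closing remarks.

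\section{Problem Description and Preliminaries}

The model is that of \cite{GKP}. The state space is $S=\{1,2,\dots\}$. Player $k$, $k=1,2$, has a compact metric action space $U_k$, and $V_k=\mathcal P(U_k)$ is the space of probability measures on $U_k$ with the topology of weak convergence. Put $U=U_1\times U_2$ and $V=V_1\times V_2$. The transition rates $\bar\pi_{ij}$ and the running costs $\bar r_k$ satisfy the following standing assumption.

\medskip
\noindent{\bf (A1)} The functions $\bar\pi_{ij}:U\to\mathbb R$ are continuous, and for some $0<M<\infty$,
\[
\bar\pi_{ij}\ge 0\quad(j\ne i),\qquad \sum_{j\in S}\bar\pi_{ij}=0,\qquad -\bar\pi_{ii}\le M,\qquad i\in S.
\]
The functions $\bar r_k:S\times U\to[0,\infty)$ are bounded and continuous.
\medskip

For $v=(v_1,v_2)\in V$ let $\pi_{ij}(v)$ and $r_k(i,v)$ be the integrals of $\bar\pi_{ij}$ and $\bar r_k(i,\cdot)$ with respect to $v_1\otimes v_2$. They are continuous in $v$ and affine in each of $v_1,v_2$. Write
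\[
\Pi_vf(i)=\sum_{j}\pi_{ij}(v)f(j)=\sum_{j\ne i}\pi_{ij}(v)\big(f(j)-f(i)\big).
\]
The matrix $\Pi_v+M$, where $M$ stands for $M$ times the identity, has nonnegative entries.

A Markov strategy of player $k$ is a measurable map $v_k:[0,\infty)\times S\to V_k$. It is stationary if it does not depend on time. These classes are denoted by $\mathcal M_k$ and $\mathcal S_k$, and $\mathcal S_k=V_k^S$ is compact and convex in the product topology. When $v$ is a pair of strategies, $\Pi_vf(i)$ is evaluated with $v(t,i)$, or $v(i)$, in place of $v$. Since the rates are bounded, each $v\in\mathcal M_1\times\mathcal M_2$ determines a nonexplosive chain $Y$ which jumps from $i$ to $j$ at rate $\pi_{ij}(v(t,i))$. We write $E_i^v$ for the expectation when $Y(0)=i$.

\subsection{Cost Criteria}
Fix risk aversion parameters $\theta_1,\theta_2>0$. The ergodic cost and, for $\alpha>0$, the discounted cost of player $k$ are
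\begin{align*}
\rho_k^{v}(i)&=\limsup_{T\to\infty}\frac1{\theta_kT}\ln E_i^v\Big[e^{\theta_k\int_0^Tr_k(Y(t),v(t,Y(t)))\,dt}\Big],\\
\mathcal J_{\alpha,k}^{v}(i)&=\frac1{\theta_k}\ln E_i^v\Big[e^{\theta_k\int_0^\infty e^{-\alpha t}r_k(Y(t),v(t,Y(t)))\,dt}\Big].
\end{align*}

\begin{definition}
A pair $(v_1^*,v_2^*)\in\mathcal M_1\times\mathcal M_2$ is a Nash equilibrium for the ergodic cost if
\[
\rho_1^{v_1^*,v_2^*}(i)\le\rho_1^{v_1,v_2^*}(i)\quad\mbox{and}\quad
\rho_2^{v_1^*,v_2^*}(i)\le\rho_2^{v_1^*,v_2}(i)
\]
for all $i\in S$, $v_1\in\mathcal M_1$ and $v_2\in\mathcal M_2$. For the discounted cost, replace $\rho_k$ by $\mathcal J_{\alpha,k}$.
\end{definition}

\subsection{Two Standard Results}
The first is \emph{Fan's fixed point theorem} \cite{Fan}. Let $Z$ be a nonempty compact convex subset of a Hausdorff locally convex space. If a set-valued map $H$ from $Z$ to $Z$ has nonempty convex values and a closed graph, then $z\in H(z)$ for some $z\in Z$.

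The second is the \emph{It\^o-Dynkin formula} for chains with bounded rates (cf.\ \cite[Appendix C]{GH}). Let $v\in\mathcal M_1\times\mathcal M_2$, and let $c,f$ be bounded measurable functions on $[0,\infty)\times S$, with $f$ Lipschitz in $t$ uniformly in the state. Then, with $X(t)=\exp\int_0^tc(s,Y(s))\,ds$,
\begin{equation}\label{dynkin}
E_i^v\big[X(T)f(T,Y(T))\big]=f(0,i)+E_i^v\int_0^TX(t)\big(\partial_tf+\Pi_vf+cf\big)(t,Y(t))\,dt .
\end{equation}

\section{Analysis of Ergodic Cost Criterion}

We keep the labels of \cite{GKP} for the assumptions, and include in (A3) the irreducibility that is a standing hypothesis in \cite[Section 4]{GKP}.

\medskip
\noindent{\bf (A3)} The chain is irreducible under each pair of stationary strategies. Moreover
\[
\Pi_vW\le-2\delta W+bI_C,\qquad v\in V,
\]
for some constants $b,\delta>0$, some finite set $C\subset S$ and some $W:S\to[1,\infty)$ with $W(i)\to\infty$ as $i\to\infty$.

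\medskip
\noindent{\bf (A4)} $\theta_k\|r_k\|_\infty\le\delta$ for $k=1,2$.
\medskip

Enlarging $C$ if necessary, we take it to be nonempty. Let $B_W(S)$ be the space of functions $f$ on $S$ with $f/W$ bounded. Set
\[
w=\sqrt W,\qquad L_k^vf(i)=\Pi_vf(i)+\theta_kr_k(i,v)f(i),
\]
with the same convention for strategies as for $\Pi_v$. Functions on $S$ carry the topology of pointwise convergence.

\begin{lemma}\label{basic}
Assume (A1), (A3) and (A4), and let $k\in\{1,2\}$.
\begin{enumerate}
\item[(i)] $L_k^vw\le bI_C$ for all $v\in V$.
\item[(ii)] For each $i$, the map $(v,\psi)\mapsto L_k^v\psi(i)$ is continuous on $V\times\{\psi:0\le\psi\le w\}$.
\item[(iii)] Formula \eqref{dynkin} also holds for every nonnegative $f\in B_W(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By concavity, $w(j)-w(i)\le(W(j)-W(i))/(2w(i))$. Hence $\Pi_vw\le\Pi_vW/(2w)\le-\delta w+bI_C$. Now use (A4).

(ii) By (A1) and (A3),
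\begin{equation}\label{moment}
\sum_j|\pi_{ij}(v)|W(j)=\Pi_vW(i)+2|\pi_{ii}(v)|W(i)\le(b+2M)W(i).
\end{equation}
Since $\psi\le w=W/w$, this gives
\[
\sum_{j>n}|\pi_{ij}(v)|\psi(j)\le\frac{(b+2M)W(i)}{\inf_{j>n}w(j)}\longrightarrow0\qquad(n\to\infty).
\]
Thus $L_k^v\psi(i)$ is a uniformly convergent series of continuous functions of $(v,\psi)$.

(iii) We have $\Pi_v(W\wedge n)(i)\le\Pi_vW(i)\le b$ if $W(i)\le n$, and $\Pi_v(W\wedge n)(i)\le0$ otherwise. So \eqref{dynkin} with $c=0$ and monotone convergence give $E_i^vW(Y(t))\le W(i)+bt$. Now apply \eqref{dynkin} to $f\wedge n$. By \eqref{moment}, the integrands on the two sides are bounded by constant multiples of $W(Y(T))$ and $W(Y(t))$, uniformly in $n$. Dominated convergence gives the claim.
\end{proof}

\subsection{Coupled HJB Equations}
We look for the eigenfunctions in
\[
K=\Big\{\psi:S\to\mathbb R\ \Big|\ 0\le\psi\le w,\ \sum_{i\in C}\psi(i)=1\Big\}.
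\]
This set is compact and convex, and it contains $\eta=I_C/|C|$. For $v\in\mathcal S_1\times\mathcal S_2$ and $\psi\in K$ define
\begin{equation}\label{map}
\Phi_k(v,\psi)=\frac{(L_k^v+M)\psi+\lambda^-\eta}{M+\lambda^+},
\qquad\mbox{where}\quad\lambda=\sum_{i\in C}L_k^v\psi(i)
\end{equation}
and $\lambda^\pm=\max(\pm\lambda,0)$. If $\lambda\ge0$, this is just $(L_k^v+M)\psi$ scaled to have mass one on $C$. If $\lambda<0$, such a scaling could violate the bound by $w$, so the missing mass is supplied on $C$ instead.

\begin{lemma}\label{invariant}
Assume (A1), (A3) and (A4). Then $\Phi_k$ maps $\mathcal S_1\times\mathcal S_2\times K$ continuously into $K$.
\end{lemma}

\begin{proof}
Continuity follows from Lemma \ref{basic}(ii), as $C$ is finite. The matrix $L_k^v+M$ has nonnegative entries, so the numerator in \eqref{map} is nonnegative. Its sum over $C$ is $\lambda+M+\lambda^-=M+\lambda^+$. Hence $\Phi_k(v,\psi)$ has sum one over $C$, and is at most $1\le w$ there. Outside $C$ the numerator is $(L_k^v+M)\psi\le(L_k^v+M)w\le Mw$ by Lemma \ref{basic}(i). So $\Phi_k(v,\psi)\le w$ there as well.
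\end{proof}

\begin{theorem}\label{hjb}
Assume (A1), (A3) and (A4), and fix any $i_0\in S$. There exist $v^*=(v_1^*,v_2^*)\in\mathcal S_1\times\mathcal S_2$, scalars $\rho_1^*,\rho_2^*\ge0$ and strictly positive functions $\hat\psi_1,\hat\psi_2\in B_W(S)$ such that, for all $i\in S$,
\begin{equation}\label{coupled}
\left\{\begin{aligned}
\theta_1\rho_1^*\,\hat\psi_1(i)&=\min_{\nu\in V_1}L_1^{\nu,v_2^*(i)}\hat\psi_1(i)=L_1^{v^*(i)}\hat\psi_1(i),\qquad\hat\psi_1(i_0)=1,\\
\theta_2\rho_2^*\,\hat\psi_2(i)&=\min_{\nu\in V_2}L_2^{v_1^*(i),\nu}\hat\psi_2(i)=L_2^{v^*(i)}\hat\psi_2(i),\qquad\hat\psi_2(i_0)=1.
\end{aligned}\right.
\end{equation}
In fact $\hat\psi_1/w$ and $\hat\psi_2/w$ are bounded.
\end{theorem}

\begin{proof}
For $v_2\in\mathcal S_2$ and $\psi\in K$, let $H_1(v_2,\psi)$ be the set of $v_1\in\mathcal S_1$ such that
\[
L_1^{v_1(i),v_2(i)}\psi(i)\le L_1^{\nu,v_2(i)}\psi(i)\qquad\mbox{for all }i\in S,\ \nu\in V_1.
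\]
For each $i$ the right side is continuous and affine in $\nu$ on the compact set $V_1$. So $H_1(v_2,\psi)$ is nonempty and convex. The graph of $H_1$ is closed by Lemma \ref{basic}(ii). Define $H_2(v_1,\psi)$ symmetrically. By Lemma \ref{invariant}, Fan's theorem applies on $\mathcal S_1\times\mathcal S_2\times K\times K$ to
\begin{equation}\label{fanmap}
(v,\psi_1,\psi_2)\mapsto H_1(v_2,\psi_1)\times H_2(v_1,\psi_2)\times\{\Phi_1(v,\psi_1)\}\times\{\Phi_2(v,\psi_2)\}.
\end{equation}
Let $(v^*,\psi_1,\psi_2)$ be a fixed point, and let $\lambda_k$ be the value of $\lambda$ in $\Phi_k(v^*,\psi_k)$. The equation $\psi_k=\Phi_k(v^*,\psi_k)$ reads
\[
L_k^{v^*}\psi_k=\lambda_k^+\psi_k-\lambda_k^-\eta .
\]

Suppose that $\lambda_k<0$. Since $r_k\ge0$, we get $\Pi_{v^*}\psi_k\le-|\lambda_k|\eta$. By (A3), the function $f=W+b|C|\,\psi_k/|\lambda_k|$ then satisfies $\Pi_{v^*}f\le-2\delta W<0$ everywhere. But $f$ tends to infinity, so it attains its minimum, and $\Pi_{v^*}f\ge0$ at a minimum point. This contradiction shows that
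\[
\lambda_k\ge0\quad\mbox{and}\quad L_k^{v^*}\psi_k=\lambda_k\psi_k .
\]

If $\psi_k(i)=0$, this equation gives $\sum_{j\ne i}\pi_{ij}(v^*(i))\psi_k(j)=0$. So $\psi_k$ vanishes at every state to which the chain can jump from $i$. By irreducibility it vanishes identically, which is impossible in $K$. Hence $\psi_k>0$.

Put $\rho_k^*=\lambda_k/\theta_k$ and $\hat\psi_k=\psi_k/\psi_k(i_0)$. Since $v_1^*\in H_1(v_2^*,\psi_1)$ and $v_2^*\in H_2(v_1^*,\psi_2)$, we obtain \eqref{coupled}. The growth bounds follow from $\psi_k\le w\le W$.
\end{proof}

\subsection{Existence of Nash Equilibrium}

\begin{theorem}\label{nash}
Assume (A1), (A3) and (A4). The stationary pair $v^*$ of Theorem \ref{hjb} is a Nash equilibrium for the ergodic cost, with Nash values $\rho_k^{v^*}(i)=\rho_k^*$ for all $i\in S$, $k=1,2$.
\end{theorem}

\begin{proof}
By symmetry it suffices to consider player 1. Write $\lambda=\theta_1\rho_1^*\ge0$ and $\psi=\hat\psi_1$. As $\psi/w$ is bounded, $\psi>0$ and $C$ is finite, there is a constant $a>0$ with
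\[
\psi\le aw\quad\mbox{and}\quad bI_C\le a\psi .
\]
Let $v=(v_1,v_2^*)$ with $v_1\in\mathcal M_1$, and put
\[
X(t)=e^{\theta_1\int_0^tr_1(Y(s),v(s,Y(s)))\,ds}.
\]
By \eqref{coupled} we have $L_1^v\psi\ge\lambda\psi$, with equality if $v_1=v_1^*$. By Lemma \ref{basic}(i) we have $L_1^vw\le bI_C$. Lemma \ref{basic}(iii) allows us to apply \eqref{dynkin} to $\psi$ with $c=\theta_1r_1-\lambda$, and to $w$ with $c=\theta_1r_1$. For all $T\ge0$ this gives
\begin{align}
E_i^v[X(T)\psi(Y(T))]&\ge e^{\lambda T}\psi(i),\quad\mbox{with equality if }v_1=v_1^*,\label{one}\\
E_i^v[X(T)w(Y(T))]&\le w(i)+\int_0^TE_i^v[X(t)\,bI_C(Y(t))]\,dt.\label{two}
\end{align}

Since $1\le X(t)\le X(T)$ for $t\le T$, we deduce that
\[
e^{\lambda T}\psi(i)\le a\,E_i^v[X(T)w(Y(T))]\le a\,(w(i)+bT)\,E_i^v[X(T)].
\]
Taking exponential growth rates in $T$ gives $\rho_1^*\le\rho_1^{v_1,v_2^*}(i)$.

Now let $v_1=v_1^*$. Use $w\ge1$ and $bI_C\le a\psi$ in \eqref{two}, and then the equality in \eqref{one}, to get
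\[
E_i^{v^*}[X(T)]\le w(i)+a\psi(i)\int_0^Te^{\lambda t}\,dt\le\big(w(i)+a\psi(i)T\big)e^{\lambda T}.
\]
Hence $\rho_1^{v^*}(i)\le\rho_1^*$. Therefore $\rho_1^{v^*}(i)=\rho_1^*\le\rho_1^{v_1,v_2^*}(i)$ for all $v_1\in\mathcal M_1$ and $i\in S$.
\end{proof}

\begin{remark}
Theorems \ref{hjb} and \ref{nash} contain all the assertions of \cite[Theorem 4.5]{GKP}. The proof given there uses the estimate $E_i^v[e^{\delta\tau_j}]\le W(i)$ for the hitting time $\tau_j$ of every state $j$ with $W(j)\ge1+b/\delta$ \cite[Lemma 4.2]{GKP}. That estimate cannot hold as stated. A path visits finitely many states in bounded time, so $\tau_j\to\infty$ almost surely as $j\to\infty$, and $E_i^v[e^{\delta\tau_j}]\to\infty$ by Fatou's lemma. The proof above uses no hitting times, and shows that the theorem is unaffected.
\end{remark}

\section{Analysis of Discounted Cost Criterion}

We now recover the other equilibrium result of \cite{GKP}, Theorem 3.2 there. Assumptions (A3) and (A4) are dropped, and the following one is used instead.

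\medskip
\noindent{\bf (A2)} For all $i,j\in S$ and $k=1,2$, each of $\bar\pi_{ij}(u_1,u_2)$ and $\bar r_k(i,u_1,u_2)$ is the sum of a continuous function of $u_1$ and a continuous function of $u_2$.
\medskip

As in \cite{GKP}, we use the topology of relaxed controls. Identify Markov strategies that agree for a.e.\ $t$, and give $\mathcal M_k$ the weakest topology in which the maps
\[
v_k\mapsto\int_0^\infty f(t)\int_{U_k}h(u)\,v_k(t,i)(du)\,dt,\qquad f\in L^1(0,\infty),\ h\in C(U_k),\ i\in S,
\]
are continuous. It is standard that $\mathcal M_k$ is then a compact metrizable convex subset of a Hausdorff locally convex space; see Warga \cite[Chapter IV]{Warga}.

Fix $\alpha>0$ and put
\[
\kappa=\max_k\theta_k\|r_k\|_\infty,\qquad g(t)=\exp(\kappa e^{-\alpha t}/\alpha),\qquad\ell=(M+\kappa)g(0).
\]
Let $\tilde K$ be the set of functions $\phi$ on $[0,\infty)\times S$ which are $\ell$-Lipschitz in $t$ and satisfy $1\le\phi(t,i)\le g(t)$. It is nonempty and convex. Under pointwise convergence it is compact and, by equicontinuity, metrizable. For $v\in\mathcal M_1\times\mathcal M_2$ and $\phi\in\tilde K$ set
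\begin{align*}
A_k^v\phi(t,i)&=\Pi_v\phi(t,i)+\theta_ke^{-\alpha t}r_k(i,v(t,i))\phi(t,i),\\
\tilde\Phi_k(v,\phi)(t,i)&=\int_t^\infty e^{-M(s-t)}(A_k^v+M)\phi(s,i)\,ds .
\end{align*}

\begin{lemma}\label{invariant2}
Assume (A1) and (A2). Then $\tilde\Phi_k$ maps $\mathcal M_1\times\mathcal M_2\times\tilde K$ continuously into $\tilde K$.
\end{lemma}

\begin{proof}
The operator $A_k^v+M$ preserves order, so $1\le\phi\le g$ gives
\[
M\le(A_k^v+M)\phi\le Mg-g'\le\ell .
\]
Integrating, we get $1\le\tilde\Phi_k(v,\phi)\le g$. The function $\tilde\Phi_k(v,\phi)$ is locally absolutely continuous in $t$, and
\begin{equation}\label{derivative}
\partial_t\tilde\Phi_k(v,\phi)=M\tilde\Phi_k(v,\phi)-(A_k^v+M)\phi\quad\mbox{a.e.}
\end{equation}
The right side is a difference of two numbers in $[0,\ell]$. Hence $\tilde\Phi_k(v,\phi)\in\tilde K$.

For continuity, fix $(t,i)$. By Dini's theorem the series $\sum_{j\ne i}\bar\pi_{ij}=-\bar\pi_{ii}$ converges uniformly on $U$. So by (A2), $\tilde\Phi_k(v,\phi)(t,i)$ is a limit, uniform in $(v,\phi)$, of finite sums of terms
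\[
\int_0^\infty f(s)\phi(s,j)\int_{U_m}h(u)\,v_m(s,i)(du)\,ds,
\]
with $m\in\{1,2\}$, $j\in S$, $f\in L^1(0,\infty)$ and $h\in C(U_m)$. By dominated convergence, $\phi\mapsto f\phi(\cdot,j)$ is continuous in the $L^1$ norm. The inner integral is bounded by $\|h\|_\infty$, so each term is jointly continuous in $(v,\phi)$.
\end{proof}

\begin{theorem}\label{discounted}
Assume (A1) and (A2). For all $\alpha,\theta_1,\theta_2>0$ the discounted game has a Nash equilibrium $v^*\in\mathcal M_1\times\mathcal M_2$.
\end{theorem}

\begin{proof}
The function $F_k(v,\phi)=\sum_i2^{-i}\tilde\Phi_k(v,\phi)(0,i)$ is continuous, and affine in $v_k$. Let $\tilde H_k$ assign to the opponent's strategy and $\phi$ the set of $v_k\in\mathcal M_k$ minimizing $F_k$. This map has nonempty convex values and a closed graph. Apply Fan's theorem on $\mathcal M_1\times\mathcal M_2\times\tilde K\times\tilde K$ to \eqref{fanmap}, with $\tilde H_k,\tilde\Phi_k$ in place of $H_k,\Phi_k$. At a fixed point $(v^*,\phi_1,\phi_2)$, \eqref{derivative} gives $\partial_t\phi_k+A_k^{v^*}\phi_k=0$ a.e.

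Let $v=(v_1,v_2^*)$ with $v_1\in\mathcal M_1$. Then $A_1^v\phi_1\ge A_1^{v^*}\phi_1$ for all $i$ and a.e.\ $t$. Otherwise, switching from $v_1^*$ to $v_1$ at the points $(t,i)$ where this fails would strictly decrease $F_1$. So \eqref{dynkin} gives
\[
\phi_1(0,i)\le E_i^v\Big[e^{\theta_1\int_0^Te^{-\alpha t}r_1(Y(t),v(t,Y(t)))\,dt}\phi_1(T,Y(T))\Big],
\]
with equality if $v_1=v_1^*$. Let $T\to\infty$. Since $1\le\phi_1(T,\cdot)\le g(T)\to1$, we obtain
\[
\mathcal J_{\alpha,1}^{v^*}(i)=\theta_1^{-1}\ln\phi_1(0,i)\le\mathcal J_{\alpha,1}^{v_1,v_2^*}(i).
\]
The argument for player 2 is the same.
\end{proof}

\begin{remark}
In \cite{GKP} the equilibrium is expressed through ``eventually stationary'' strategies $\hat v_k(\theta_ke^{-\alpha t},i)$, with $\hat v_k$ measurable. The equilibrium above has this form, with $\hat v_k(\theta,i)=v_k^*\big(\alpha^{-1}(\ln(\theta_k/\theta))^+,i\big)$.
\end{remark}

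\section{Conclusion}

Under (A1), (A3) and (A4), one fixed point of the explicit map \eqref{fanmap} solves the coupled HJB equations and gives a stationary Nash equilibrium for the ergodic cost. The factor $2$ in (A3) is what allows the passage from $W$ to $\sqrt W$. This in turn gives continuity of the map, with no assumption that $\Pi_vW$ is continuous in $v$. Irreducibility enters only to make the eigenfunctions strictly positive. Under (A1) and (A2), the same method gives a Markov equilibrium for the discounted cost. For unbounded rates and costs, and for a characterization of all stationary equilibria, we refer to \cite{GGPP}.

\end{document}
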